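# When to Commit? A Short Proof of the Preprocessing Threshold for Unbounded Age, and the Effect of an Age Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that reports status updates can stay idle, transmit a raw update, or preprocess the update and then transmit it. For the weighted sum of average age of information (AoI) and energy, the main theorem of Wang et al. states that the updating action with the smaller expected delivery time follows a threshold rule. Their proof rests on three inductions over value iteration. Their model caps the AoI, but their computations treat it as unbounded. In this paper, we give a shorter proof that needs neither value iteration nor concavity. We compare the value function with the cost of repeating the fastest action until it succeeds. For unbounded AoI, the gap is non-negative and non-increasing, and its zeros are exactly the states where that action is optimal. This proves the theorem for all parameters. We extend the proof to every finite cap above an explicit bound, unless the two updating actions have equal expected delivery times and unequal durations. A counterexample shows that neither this exception nor a lower bound on the cap can be dropped.

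## I. Introduction

Monitoring applications in the Internet of Things (IoT) depend on recent measurements. Freshness is commonly quantified by the age of information (AoI), which is the age of the newest update held by the receiver [1]. A device with a processor can shrink an update before sending it. The smaller update is more likely to survive the channel, but the computation takes time and energy.

Wang et al. [2] modeled this tradeoff as a semi-Markov decision process (SMDP). Their main result [2, Theorem 1] concerns the updating action with the smaller expected delivery time. It asserts that some optimal policy, once it takes this action at one age, takes it at all larger ages. The proof shows that the value function is monotone, is concave, and has a slope bounded from below. Each property has its own induction over value iteration, carried out action by action, and a fourth lemma turns the last two into a comparison of actions. How much of this is needed?

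Related threshold results have been obtained by other means. In [3], a source chooses between two transmission rates, without idling or energy cost. The threshold is governed by the same expected delivery times, and is derived through discounting, value iteration, and supermodularity. In [4], a fast Markovian channel is paired with a slow reliable one, and supermodularity is supplemented by a separate argument where it fails. In [5, Appendix G], a threshold policy with one updating action is postulated and its value function is computed. In [6], an SMDP is reduced to two actions and solved by one-step lookahead, with a value function that is affine above the threshold. However, none of these results covers idling together with two updating actions of different durations, reliabilities, and energy costs.

Our proof borrows from this work. The monotonicity and the slope bound are Lemmas 1 and 3 of [2], and we reprove them in a few lines from a one-step comparison that also occurs inside the inductions there. The cost of repeating an action until success is the expression that describes the value function above the threshold in [5], [6]. We use it as an upper bound at every state, as one uses the stopping payoff in optimal stopping [7]. The contributions are the following.

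- For unbounded AoI, which is the setting of the computations in [2], we derive the threshold theorem for all parameters from one identity and one inequality. Concavity, value iteration, and the action-by-action calculations are all removed.
- The model of [2] has a finite but arbitrarily large cap on the AoI, at which the slope bound can fail. We prove the theorem for all caps above an explicit bound, except when the updating actions tie in expected delivery time and differ in duration.
- We show that at such a tie the capped statement can be false for every large cap. Even without a tie, a parameter-dependent lower bound on the cap is necessary.

Section II recalls the model, and Section III contains the short proof. Section IV treats the finite cap, and Section V concludes.

## II. System Model

We use the model of [2]. In each time step, the device stays idle ($I$), transmits directly ($D$), or preprocesses and transmits ($P$). Action $a$ lasts $L_a$ minislots, delivers an update with probability $q_a$, and consumes energy $C_a$.

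| Action | $L_a$ | $q_a$ | $C_a$ |
|---|---|---|---|
| $I=(0,0)$ | $1$ | $0$ | $0$ |
| $D=(0,1)$ | $T_u$ | $p_s^{T_u}$ | $T_uC_u$ |
| $P=(1,1)$ | $T_p+T_u'$ | $p_s^{T_u'}$ | $T_pC_p+T_u'C_u$ |

The positive integers $T_u$ and $T_u'$ are the numbers of packets before and after preprocessing, which takes $T_p$ minislots. A packet is received with probability $p_s\in(0,1]$. Transmission and computation consume $C_u\ge0$ and $C_p\ge0$ per minislot. We write $r_a=1-q_a$.

Let $N$ be the cap on the AoI, denoted by $\hat\delta$ in [2]. We also allow $N=\infty$. Under action $a$, the AoI moves from $s$ to $\min(L_a,N)$ with probability $q_a$, and to $\min(s+L_a,N)$ with probability $r_a$.

We call $D$ and $P$ the *updating actions*. Repeating an updating action until it succeeds takes $m_a=L_a/q_a$ minislots on average. Let $m=\min(m_D,m_P)$. An updating action is *fastest* if $m_a=m$. Every other action, including $I$, is *slow*. Thus $a$ is slow exactly when $L_a-mq_a>0$.

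## III. Optimal Update Policy

### A. SMDP Formulation

The state is the AoI at the start of a time step, an integer $s$ with $1\le s\le N$. For a weight $\omega\ge0$, the cost of a step is

$$R(s,a)=L_a(s+c_a),\qquad c_a=\frac{L_a-1}{2}+\omega\frac{C_a}{L_a}\ge0. \tag{1}$$

A policy $\pi$ is optimal if it minimizes

$$J(\pi)=\limsup_{T\to\infty}\frac{\mathbb E\sum_{t=1}^T R(s_t,a_t)}{\mathbb E\sum_{t=1}^T L_{a_t}}. \tag{2}$$

With the convention $V(s)=V(N)$ for $s>N$, the Bellman equation reads, for all $s\ge1$,

$$\begin{aligned}V(s)&=\min_a Q_a(s),\\ Q_a(s)&=L_a\big(\min(s,N)+c_a-\theta\big)+q_aV(L_a)+r_aV(s+L_a).\end{aligned} \tag{3}$$

We call $a$ a *minimizer at $s$* if $Q_a(s)=V(s)$. The uniformization in [2], with parameter $\epsilon$, rewrites (3) as $\min_a(Q_a(s)-V(s))/L_a=0$. Its value function is $V/\epsilon$, and its minimizers are the same.

Like [2], we start from the standard existence theorem. In a finite weakly communicating SMDP, the Bellman equation has a solution $(\theta,V)$, the constant $\theta$ is the optimal average cost, and every policy that takes only minimizers is optimal [8, Chs. 8, 9, and 11]. For finite $N$, our model is weakly communicating: the states $s\ge\min(L_D,L_P,N)$ form a closed set of mutually accessible states, and the others are transient under every policy.

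For $N=\infty$, we take $(\theta,V)$ to be a pointwise limit of solutions for finite caps. Appendix F gives the routine check that such a limit exists and has the same optimality properties. In both cases $\theta\ge0$, since the costs are non-negative.

### B. Structural Analysis

The proof uses two relations. Write $\Delta F(s)=F(s+1)-F(s)$. If $a$ is a minimizer at $s+1\le N$, then

$$\Delta V(s)\ \ge\ Q_a(s+1)-Q_a(s)\ =\ L_a+r_a\Delta V(s+L_a). \tag{4}$$

Next, the relative cost of committing to an updating action $a$ until it succeeds is

$$W_a(s)=V(L_a)+L_a\sum_{k\ge0}r_a^k\big(\min(s+kL_a,N)+c_a-\theta\big), \tag{5}$$

where $0^0=1$. Define the *gap* $U_a=W_a-V$. By (3) and (5), we have $W_a(s)-r_aW_a(s+L_a)=Q_a(s)-r_aV(s+L_a)$, that is,

$$Q_a(s)-V(s)=U_a(s)-r_aU_a(s+L_a). \tag{6}$$

We also record that dropping the cap in (5) and summing the series gives

$$W_a(s)\le V(L_a)+m_a(s-L_a+m_a+c_a-\theta), \tag{7}$$

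with equality when $N=\infty$.

**Lemma 1.** *For every $N\le\infty$, the function $V$ is non-decreasing, and $U_a\ge0$ for each updating action $a$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *If $N=\infty$ and $f$ is a fastest action, then $U_f$ is non-increasing.*

*Proof:* See Appendix B. ∎

These two lemmas yield the threshold structure.

**Theorem 1.** *Let $N=\infty$. There is an optimal stationary deterministic policy $\pi^*$, taking a minimizer at every state, such that for all states $s_1\le s_2$:*

*A) if $T_u/p_s^{T_u}\le(T_p+T_u')/p_s^{T_u'}$ and $\pi^*(s_1)=D$, then $\pi^*(s_2)=D$;*

*B) if $T_u/p_s^{T_u}\ge(T_p+T_u')/p_s^{T_u'}$ and $\pi^*(s_1)=P$, then $\pi^*(s_2)=P$.*

*Proof:* The conditions in A) and B) say that $D$ and $P$, respectively, are fastest. Let $f$ be a fastest action. The lemmas give $0\le U_f(s+L_f)\le U_f(s)$, so (6) yields

$$0\ \le\ q_fU_f(s)\ \le\ Q_f(s)-V(s)\ \le\ U_f(s). \tag{8}$$

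Hence $f$ is a minimizer exactly on the set $G_f=\{s:U_f(s)=0\}$. This set is upward closed, because $U_f$ is non-negative and non-increasing.

Let $\pi^*$ take $f$ on $G_f$ and any minimizer elsewhere. If both updating actions are fastest, the upward closed sets $G_D$ and $G_P$ are nested, and we choose $f$ with the larger set. The other updating action is then never taken, so A) and B) hold together. ∎

The gap $U_f(s)$ is what the device can save by not committing to $f$ at age $s$. This saving can only shrink as the age grows, and the threshold is the first age at which it vanishes.

*Remark 1.* The proof does not use the particular forms of $L_a$, $q_a$, and $C_a$, or the number of updating actions. It therefore also applies to any finite set of transmit powers or compression levels.

## IV. Case Study: A Finite Cap on the AoI

For finite $N$, the states $N-1$ and $N$ have the same successors, so $Q_a(N)-Q_a(N-1)=L_a$ and $\Delta V(N-1)\le\max_aL_a$. This can be smaller than $m$. The slope bound of [2, Lemma 3], which reads $\Delta V\ge m$ in our notation, can therefore fail at the cap. However, $W_f$ flattens near the cap too, so the gap may still be monotone.

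### A. Case 1: No Tie, or a Tie with Equal Durations

Define two constants that do not depend on $N$:

$$B=\max_{a\in\{D,P\}}(m_a+c_a),\qquad \eta=\min_{a\text{ slow}}(L_a-mq_a). \tag{9}$$

Since $I$ is slow, $0<\eta\le1\le L_a\le B$ for every action $a$. We first keep the slow actions away from the cap.

**Lemma 3.** *For every $N\le\infty$, a slow action can be a minimizer at a state $s$ only if $s\le3B^2/\eta$.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *Suppose that $m_D\ne m_P$ or $L_D=L_P$. Then the conclusion of Theorem 1 holds for every finite $N\ge5B^2/\eta$.*

*Proof:* See Appendix D. ∎

*Remark 2.* By Lemma 3, the policies in Theorems 1 and 2 take $f$ at every state above $3B^2/\eta$, so the threshold is finite and lies below the cap. They are also unichain, as required in [2]. If $p_s<1$, the state $L_f$ is accessible from every state. If $p_s=1$, the motion is deterministic, and every cycle contains $L_f$ or $L_b\ge L_f$, where $b$ is the other updating action. Two distinct cycles would require $f$ to be taken at one age and $b$ at a larger age, which the threshold structure forbids.

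### B. Case 2: A Tie with Unequal Durations

The remaining case is $p_s^{T_u-T_u'}=T_u/(T_p+T_u')\ne1$. For given $T_u$, $T_u'$, and $T_p$, it occurs for at most one value of $p_s$, and never on a reliable channel. Theorem 1 covers it when $N=\infty$. With a finite cap, the statement can be false.

**Theorem 3.** *Let $T_u=2$, $T_u'=1$, $T_p=3$, $p_s=1/2$, $\omega=1$, $C_u=1.5$, and $C_p=0.1$, so that $m_D=m_P=8$. For every finite $N\ge1200$, no optimal stationary deterministic policy satisfies B).*

*Proof:* See Appendix E. ∎

*Remark 3.* Fix $N\ge1200$ in this example. There are finitely many stationary deterministic policies. For $p_s\in(0,1)$, each is unichain, so its average cost is continuous in $p_s$. The failure of B) therefore persists for $p_s$ slightly below $1/2$, where $m_P=4/p_s<2/p_s^2=m_D$. Thus Theorem 2 needs a lower bound on $N$ that depends on the parameters. We do not claim that $5B^2/\eta$ is the smallest such bound.

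## V. Conclusion

We have proved the threshold theorem of [2] by identifying the states where the fastest action is optimal with the zeros of a monotone gap. For unbounded AoI, the proof covers all parameters. It extends to all sufficiently large finite caps, apart from a tie between actions of unequal duration, where the capped statement can fail.

## Appendix

### A. Proof of Lemma 1

Let $N$ be finite. Since $\Delta V(s)=0$ for $s\ge N$, downward induction on $s$ in (4) gives $\Delta V\ge0$. The function $U_a$ is bounded, and the left side of (6) is non-negative. Hence $\inf U_a\ge r_a\inf U_a$, and $r_a<1$ gives $U_a\ge0$.

For $N=\infty$, monotonicity passes to the limit. So does the bound of $V(s)$ by the right side of (7), which is now equal to $W_a(s)$.

### B. Proof of Lemma 2

Let $\mu=\inf_s\Delta V(s)$, which is finite by Lemma 1. By (4), $\mu\ge\min_a(L_a+r_a\mu)$. Thus $q_a\mu\ge L_a$ for some action $a$. This must be an updating action, so $\mu\ge m_a\ge m$. Equality in (7) gives $\Delta W_f=m$, and therefore $\Delta U_f\le0$.

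### C. Proof of Lemma 3

By Lemma 1 and (7), for every updating action $a$ and every $s\ge1$,

$$V(s)-V(L_a)\le m_a(s-L_a+B-\theta). \tag{10}$$

Taking $s=L_a$ shows that $\theta\le B$.

Let a slow action $a$ be a minimizer at a state $s$. Since $V(s+L_a)\ge V(s)$ and $c_a\ge0$, (3) gives

$$L_a(s-\theta)\le q_a\big(V(s)-V(L_a)\big). \tag{11}$$

If $a=I$, then $s\le\theta\le B$, and we are done. Otherwise, let $f$ be fastest. Two applications of (10) give

$$V(s)-V(L_a)=[V(s)-V(L_f)]+[V(L_f)-V(L_a)]\le m(s+B)+m_a(2B-\theta).$$

Substituting this in (11) and using $q_am_a=L_a$, we obtain

$$\eta s\le(L_a-mq_a)s\le q_amB+2L_aB\le3B^2.$$

### D. Proof of Theorem 2

The proof of Theorem 1 used $N=\infty$ only through Lemma 2. It therefore suffices to show that $\Delta V\ge w$, where $f$ is fastest and $w=\Delta W_f$. By (5), $w(s)=0$ for $s\ge N$, while for $s<N$,

$$w(s)=L_f+r_fw(s+L_f)=m\Big(1-r_f^{\lceil(N-s)/L_f\rceil}\Big). \tag{12}$$

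We claim that every minimizer $a$ at $s+1\le N$ satisfies

$$L_a+r_aw(s+L_a)\ge w(s). \tag{13}$$

If $a$ is fastest, the hypothesis gives $(L_a,q_a)=(L_f,q_f)$, and (13) follows from (12).

If $a$ is slow, Lemma 3 gives $s+L_a\le4B^2/\eta$, so $x=N-s-L_a\ge B^2/\eta$. Using $r_f\le e^{-q_f}$ and $e^{-y}\le1/y$ for $y>0$, we get

$$m-w(s+L_a)\le me^{-x/m}\le m^2/x\le\eta.$$

Hence $L_a+r_aw(s+L_a)\ge m+(L_a-mq_a)-\eta\ge m\ge w(s)$, which proves (13).

Finally, $\Delta V(s)=w(s)=0$ for $s\ge N$. Downward induction on $s$, using (4) and (13), gives $\Delta V\ge w$ everywhere.

### E. Proof of Theorem 3

Here $(L_D,q_D,c_D)=(2,\tfrac14,2)$ and $(L_P,q_P,c_P)=(4,\tfrac12,1.95)$. Lemma 1 and (7) at $s=L_P$ give $\theta\le m_P+c_P=9.95$.

Under any stationary deterministic policy $\pi$, the state $N$ is accessible from every state, and the state $1$ is never re-entered. The stationary distribution $\nu$ is therefore unique, with $\nu(N)>0$ and $\nu(1)=0$. For a number $\lambda$ and a function $H$ on the states, let $E_a(s)$ denote $Q_a(s)-V(s)$ computed with $(\lambda,H)$ in place of $(\theta,V)$. The terms in $H$ cancel on averaging over $\nu$, so

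$$J(\pi)=\lambda+\frac{\sum_s\nu(s)E_{\pi(s)}(s)}{\sum_s\nu(s)L_{\pi(s)}}. \tag{14}$$

Suppose that $\pi$ is optimal and satisfies B). Taking $(\lambda,H)=(\theta,V)$ shows that $\pi(N)$ is a minimizer at $N$. If $\pi(N)=P$, then (6) gives $q_PU_P(N)=0$, so $W_P(N)=V(N)\le W_D(N)$. By (5), this says

$$V(4)-V(2)\le8(c_D-c_P)=0.4.$$

This is impossible, since (4) and Lemma 1 give $\Delta V(s)\ge1$ for $s<N$. Thus $\pi(N)\ne P$, and by B) the policy never takes $P$.

Now take $\lambda=9.96$ and $H(s)=7.96\,s$ for $s\le N$. Direct substitution gives

$$\begin{aligned}E_I(s)&=s-2\quad(s<N),\qquad E_I(N)=N-9.96,\\ E_D(s)&=0.01\,s-5.97\max(s+2-N,0).\end{aligned}$$

These are non-negative for $2\le s\le N$ when $N\ge1200$. By (14), $J(\pi)\ge9.96>\theta$, a contradiction.

### F. The Bellman Equation for Unbounded AoI

We use the standard approximation by finite models (see [9]). Only the finite case of Lemma 1 is needed.

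Let $b$ be an updating action of shortest duration. For each finite $N>L_b$, choose a solution $(\theta_N,V_N)$ of (3), normalized by $V_N(L_b)=0$. By Lemma 1 and (7),

$$0\le\theta_N\le m_b+c_b,\qquad 0\le V_N(s)\le m_b(s+m_b+c_b)\quad(s\ge L_b).$$

Along a diagonal subsequence, all these quantities converge. For $s<L_b$, (3) expresses $V_N(s)$ through $\theta_N$ and values at larger states, so $V_N(s)$ converges too. The limit $(\theta,V)$ solves (3) with $N=\infty$, and $V$ is non-decreasing with at most linear growth.

For any policy and initial state, summing the inequalities $Q_{a_t}(s_t)\ge V(s_t)$ gives

$$\mathbb E\sum_{t=1}^T\big(R(s_t,a_t)-\theta L_{a_t}\big)\ge V(s_1)-\mathbb EV(s_{T+1}), \tag{15}$$

with equality if the policy takes only minimizers. The denominator in (2) lies between $T$ and $T\max_aL_a$. Since $V$ is bounded below, a policy that takes only minimizers has $J\le\theta$.

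Conversely, suppose that a policy has $J<\infty$. Since $R(s,a)\ge s$, the sequence $\mathbb Es_{T+1}$ is bounded along a subsequence. By linear growth, so is $\mathbb EV(s_{T+1})$, and (15) gives $J\ge\theta$.
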